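# The penalty method in convex programming: estimates for the solutions under random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error in the solution produced by the quadratic penalty method, without second-order or nondegeneracy conditions. The convex program has a linear objective, a compact convex set $M$ of unpenalized constraints, and a Slater point. Suppose the objective coefficients and the right-hand sides are independent bounded random variables with bounded densities. Then the root-mean-square length of the penalty trajectory beyond the parameter $K$ is $O(1/K)$, with an explicit polynomial constant and no smoothness assumption. If only the objective is random, the order is $K^{-1/2}$. If, in this case, $M$ is a polytope and the constraints have Hölder smoothness $s\ge1$, the mean length is $O(K^{-\max(1/2,\,1-1/s)})$, and the error for almost every individual objective is $O(K^{-\min(1,\,s/2)})$. None of these exponents can be increased.

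This article concerns the distance between the solutions of the problems

$$\max\{(c,x):\ x\in M,\ f_j(x)\le b_j\}\qquad\text{and}\qquad \max_{x\in M}\Big[(c,x)-\sum_jK_j\,(f_j(x)-b_j)_+^2\Big],$$

where $M$ and the $f_j$ are convex. It also concerns the length of the curve traced by the second solution as the parameters $K_j$ grow.

Eremin ⁽¹⁾ showed that, under a regularity condition, the optimal values differ by $O(1/K)$, where $K=\min K_j$. For the solutions he obtained this order only with linear constraints, through Hoffman's constant ⁽²⁾. With nonlinear constraints he established convergence without a rate. The order $1/K$ was later obtained under second-order conditions ⁽³⁻⁵⁾. These conditions hold generically for sufficiently smooth or semialgebraic data ⁽⁶⁻⁸⁾. Mignot's differentiability theorem ⁽⁹⁾ also implies the order $1/K$ for almost all pairs $(c,b)$. These genericity results give no control of the constant, and the quantitative results for regularized linear programs ⁽¹⁰⁾ depend on the geometry of the particular polytope. The related barrier and Tikhonov trajectories can have infinite length even for smooth data ⁽¹¹,¹²⁾.

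Here the estimate of order $1/K$ is proved in mean square for arbitrary convex constraints, when $M$ is compact, Slater's condition holds, and $c,b$ are random. An explicit polynomial expression replaces Hoffman's constant, and the estimate bounds the entire remaining length of the trajectory (Theorem 1). We then fix $b$, so that the constraints may be degenerate in any way. For a polytope $M$ we determine the exact exponents in every Hölder class, both in the mean and for almost every $c$ (Theorems 2–4). The constants in Theorems 2 and 3 are not claimed to be polynomial. Throughout, the two problems are compared for the same data.

The probabilistic model comes from smoothed analysis ⁽¹³⁻¹⁵⁾, and the uniqueness argument is of the isolation-lemma type used in ⁽¹⁴⁾. We also use the area formula for monotone maps (see ⁽¹⁶⁾) and Yomdin's method of local polynomial approximation ⁽¹⁷⁾. Three special cases are close to known results. A mean *distance* of order $K^{-1/2}$ follows from the stability of gradients of convex functions ⁽¹⁸⁾. The case $s=1$ of Theorem 3 is a direct consequence of Alexandrov's theorem. Its case of twice continuously differentiable constraints can also be approached through Sard's theorem and ⁽⁵⁾.

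**I. Problem C.** Find $\max (c,x)$ subject to

$$x\in M,\qquad f_j(x)\le b_j\quad(j=1,\dots,m).$$

Here $M\subset R^n$ is compact and convex, the $f_j$ are convex on $R^n$, and $b_j\ge0$. Equality constraints, if any, are included in $M$. We assume Slater's condition: for some $\hat x\in M$ and $a>0$,

$$f_j(\hat x)\le-a\quad(j=1,\dots,m).\tag{1}$$

**Problem C₁.** For $\mathbf K=(K_1,\dots,K_m)>0$, find $\max_{x\in M}F(x,\mathbf K)$, where

$$F(x,\mathbf K)=(c,x)-\sum_jK_jv_j(x)^2,\qquad v_j(x)=(f_j(x)-b_j)_+ .$$

Denote solutions of these problems by $\tilde x$ and $\bar x(\mathbf K)$. Let $w_i$ be the width of $M$ along the $i$-th axis, and let $W=\sum_i w_i$.

The coordinates of $c$ are independent random variables with densities at most $1/\sigma$, and $c$ lies in a bounded box $Q$. Fix $U>0$ such that

$$(c,x-\hat x)\le aU\qquad(c\in Q,\ x\in M).$$

We write $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The letter $C$ denotes constants that may change from line to line.

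A *regime* starting at $\mathbf K$ is a nonrandom continuous curve $\mathbf K(t)$, $t\ge0$, with $\mathbf K(0)=\mathbf K$, whose coordinates are nondecreasing and tend to infinity. Let $\Lambda$ be the length of the curve $\bar x(\mathbf K(t))$.

**Theorem 1.** *Under these assumptions, the following hold for every regime starting at $\mathbf K$.*

1) *For each $b\ge0$, with probability one, $\tilde x$ and all the $\bar x(\mathbf K(t))$ are unique, and the trajectory is continuous and tends to $\tilde x$. In particular, $|\bar x(\mathbf K)-\tilde x|\le\Lambda$.*

2) *For each $b\ge0$,*
$$\|\Lambda\|_2\le U\sqrt{\frac{2W}{\sigma}}\ \sum_j\frac1{\sqrt{K_j}} .$$

3) *Let the $b_j\ge0$ be bounded random variables, independent of each other and of $c$, with densities at most $1/\tau$. Then*
$$\|\Lambda\|_2\le\sqrt{\frac{WU^3}{12\,\sigma\tau}}\ \sum_j\frac1{K_j}.$$

We begin with relations common to all three assertions. It is convenient to subtract $\frac\varepsilon2|x-\hat x|^2$ from $F$, with $\varepsilon\ge0$, and to keep the same notation. Let $h(c,b,\mathbf K)=\max_MF$, and put $u_j=2K_jv_j(\bar x)$.

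The function $h$ is convex in $(c,\mathbf K)$, being a maximum of affine functions. It is concave in $b$, since $F$ is jointly concave in $(x,b)$.

At $\bar x$ the function $F$ has the same directional derivatives as the concave function

$$(c,x)-\tfrac\varepsilon2|x-\hat x|^2-\sum_j u_j(f_j(x)-b_j).$$

Hence $\bar x$ also maximizes the latter on $M$. Comparing its values at $\bar x$ and $\hat x$, and using (1), we obtain

$$u_j\ge0,\qquad \sum_ju_j\le U.\tag{2}$$

The pair $(\bar x,v(\bar x))$ maximizes $(c,x)-\frac\varepsilon2|x-\hat x|^2-\sum K_jr_j^2$ on the convex set $\{(x,r):x\in M,\ r_j\ge f_j(x)-b_j\}$. Therefore

$$F(y,\mathbf K)\le F(\bar x,\mathbf K)-\sum_jK_j\big(v_j(y)-v_j(\bar x)\big)^2\qquad(y\in M).\tag{3}$$

*Proof of 1).* Here $\varepsilon=0$. Fix a bounded range of $t$, an index $i$, and $d>0$. The corresponding arc of the regime is monotone, so it has a $\delta$-net of $O(1/\delta)$ points.

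Suppose that at some $\mathbf K$ on the arc there are two solutions with $x_i-x_i'\ge d$. Let $\mathbf K'$ be the nearest point of the net. For $y\in M$, put $\Delta_j=v_j(y)-v_j(x)$. By (3),

$$F(y,\mathbf K')-F(x,\mathbf K')\le\sum_j\big(C\delta|\Delta_j|-K_j\Delta_j^2\big)\le C'\delta^2=:\eta .$$

The same holds for $x'$. Thus both points are $\eta$-optimal for $\mathbf K'$. For this parameter and $\lambda=3\eta/d$ we get

$$h(c+\lambda e_i)+h(c-\lambda e_i)-2h(c)\ge\lambda d-2\eta=\eta .$$

The left side is always nonnegative. Its integral over $c_i\in R$ is at most $\lambda^2w_i$, since $\partial h/\partial c_i$ increases by at most $w_i$. So for a given $\mathbf K'$ the last inequality has probability at most $\lambda^2w_i/(\sigma\eta)=O(\delta^2)$. Summing over the net gives $O(\delta)$. Letting $\delta\to0$ and taking a countable union proves uniqueness for all $t$ simultaneously.

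The solution $\tilde x$ is unique wherever the support function of the feasible set is differentiable, hence almost surely. Continuity of the trajectory follows from uniqueness and compactness. Finally, $v_j(\bar x)\le U/(2K_j)$ and $(c,\bar x)\ge(c,\tilde x)$, so every limit point of the trajectory equals $\tilde x$. This proves 1).

For the remaining assertions, let $\varepsilon>0$. Then $F$ is strongly concave. Locally, a change of size $\delta$ in $(c,b,\mathbf K)$ changes $F$ by a function with Lipschitz constant $O(\delta)$ on $M$. Hence $\bar x$ is unique and locally Lipschitz in all the parameters. The function $h$ therefore has the locally Lipschitz derivatives

$$\nabla_ch=\bar x,\qquad \frac{\partial h}{\partial b_j}=u_j,\qquad \frac{\partial h}{\partial K_j}=-v_j(\bar x)^2=-\frac{u_j^2}{4K_j^2}.$$

By the symmetry of second derivatives,

$$\frac{\partial\bar x}{\partial K_j}=-\frac{u_j\nabla_cu_j}{2K_j^2},\qquad \frac{\partial\bar x}{\partial b_j}=\nabla_cu_j .\tag{4}$$

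These identities hold almost everywhere in $(c,K_j)$ and in $(c,b_j)$, respectively, for any fixed values of the other parameters.

Suppose that $\|\partial\bar x/\partial K_j\|_p\le\rho(K_j)$ for every $j$ and almost every $K_j$, uniformly in $\varepsilon>0$ and in the other coordinates of $\mathbf K$. We claim that then, for $\varepsilon=0$,

$$\|\Lambda\|_p\le\sum_j\int_{K_j}^\infty\rho(\kappa)\,d\kappa .\tag{5}$$

Indeed, pass from $\mathbf K'$ to $\mathbf K''\ge\mathbf K'$ one coordinate at a time. Minkowski's inequality gives

$$\|\bar x(\mathbf K'')-\bar x(\mathbf K')\|_p\le\sum_j\int_{K_j'}^{K_j''}\rho(\kappa)\,d\kappa .$$

This inequality persists as $\varepsilon\to0$, by almost sure uniqueness and Fatou's lemma. Sum it over a partition of the regime. Monotone convergence along nested partitions, together with the continuity in 1), gives (5).

*Proof of 2).* Let $\mathbf K$ and $\mathbf K'$ differ only in the $j$-th coordinate, and let $v,v'$ be the corresponding values of $v_j(\bar x)$. Adding the two inequalities (3), we find

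$$(K_j+K_j')(v-v')^2\le(K_j'-K_j)(v^2-v'^2).$$

Thus $|\partial v/\partial K_j|\le v/K_j$, and so $\partial^2h/\partial K_j^2\le 2v^2/K_j\le U^2/(2K_j^3)$. The Hessian of $h$ in $(c,K_j)$ is positive semidefinite. Hence

$$\Big(\frac{\partial\bar x_i}{\partial K_j}\Big)^2\le\frac{\partial\bar x_i}{\partial c_i}\cdot\frac{U^2}{2K_j^3}.$$

Since $\bar x_i$ is nondecreasing in $c_i$, we have $E\,\partial\bar x_i/\partial c_i\le w_i/\sigma$. We may therefore take $\rho(\kappa)=U\sqrt{W/(2\sigma)}\,\kappa^{-3/2}$ in (5). This proves 2).

Assertion 3) rests on the square integrability of the mixed derivative of a saddle function.

**Lemma 1.** *Let $g(p,q)$ have a Lipschitz gradient on a rectangle, and let it be convex in $p$ and concave in $q$. Suppose $g_p$ takes values in an interval of length $w$, and $0\le g_q\le U$. Then*

$$\iint g_{pq}^2\,dp\,dq\le wU,\qquad \iint g_q^2\,g_{pq}^2\,dp\,dq\le\frac{wU^3}3 .$$

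*Proof.* For $\lambda>0$ the map $T=(g_p+\lambda p,\ \lambda q-g_q)$ is Lipschitz and strongly monotone, hence injective. Its Jacobian is

$$(g_{pp}+\lambda)(\lambda-g_{qq})+g_{pq}^2\ge g_{pq}^2 .$$

By the area formula, for $k=0,2$,

$$\iint(\lambda q-g_q)^kg_{pq}^2\,dp\,dq\le\int_{\operatorname{Im}T}z_2^k\,dz .$$

The image lies within $O(\lambda)$ of the product of an interval of length $w$ with $[-U,0]$. Letting $\lambda\to0$ proves the lemma.

*Proof of 3).* Apply Lemma 1 to $h$ as a function of $(c_i,b_j)$, with the other variables fixed. The conditional density of this pair is at most $1/(\sigma\tau)$. Summing over $i$ gives

$$E|\nabla_cu_j|^2\le\frac{WU}{\sigma\tau},\qquad E\,u_j^2|\nabla_cu_j|^2\le\frac{WU^3}{3\sigma\tau}.\tag{6}$$

By (4), we may take $\rho(\kappa)=\sqrt{WU^3/(12\sigma\tau)}\,\kappa^{-2}$ in (5). The theorem is proved.

**Corollary 1.** *Let $M$ be compact and convex, and let (1) hold. For each $b\ge0$ and each regime, the trajectory has finite length for almost every $c\in R^n$.*

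**Corollary 2.** *Under the assumptions of assertion 3), for every fixed vector $d\ge0$,*

$$\|\tilde x(c,b+d)-\tilde x(c,b)\|_2\le\sqrt{\frac{WU}{\sigma\tau}}\ \sum_jd_j .$$

Indeed, (6) remains valid after a nonnegative shift of $b$. Integrate the second identity in (4) along coordinate segments. Then let $\varepsilon\to0$ and $\min K_j\to\infty$.

**Remark.** A fixed continuous concave function $f_0$ may be added to the objective in Theorem 1 and its corollaries. The proofs are the same, provided $aU$ bounds $(c,x-\hat x)+f_0(x)-f_0(\hat x)$.

**II.** In Sections II–IV the right-hand sides are fixed. We absorb them into the $f_j$ and set $b=0$.

For $s\ge1$ write $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$. Let $H_s$ be the class of functions whose derivatives of order $k$ are locally $\alpha$-Hölder. Thus $H_1$ contains all convex functions on $R^n$, and $H_2$ consists of the functions with locally Lipschitz gradient.

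**Theorem 2.** *In the setting of Section I, let $M$ be a polytope and let all $K_j\ge1$. The following hold for every regime starting at $\mathbf K$.*

1) *If all $f_j\in H_s$ with $s>2$, then*
$$E\Lambda\le C\sum_jK_j^{-(1-1/s)},$$
*where $C$ depends neither on $\mathbf K$ nor on the regime.*

2) *If all $f_j$ are real analytic, then*
$$E\Lambda\le\frac{nNU^2}{2\sigma}\sum_j\frac1{K_j},$$
*where $N$ depends only on $M$ and the $f_j$. For polynomial $f_j$, it depends only on $n$, $m$, their degrees, and the number of inequalities defining $M$.*

By (4), it suffices to bound the variation of $u_j$ along lines in the space of objectives. For a function $u$ on an interval, let $\nu(\eta)$ be the supremum of the numbers $r$ with the following property: there are points $\lambda_0<\dots<\lambda_r$ between which the successive increments of $u$ alternate in sign and exceed $\eta$ in absolute value.

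**Lemma 2.** $\operatorname{Var}u\le\int_0^\infty\nu(\eta)\,d\eta$.

*Proof.* Take a finite partition. Delete points until the increments are nonzero and alternate in sign, without changing the sum of their absolute values.

Now repeatedly remove a smallest increment, of size $\eta$ say. If it is interior, delete both its endpoints: the number of increments drops by 2 and their absolute sum by $2\eta$. If it is at an end, delete the outer endpoint: these quantities drop by 1 and by $\eta$. Alternation is preserved, and the successive values of $\eta$ do not decrease.

Hence the original sum equals $\int_0^\infty\nu_0(\eta)\,d\eta$, where $\nu_0(\eta)$ is the number of increments left when, for the first time, all of them exceed $\eta$. Since $\nu_0\le\nu$, the lemma follows.

We also use the following uniform form of the monotonicity theorem ⁽¹⁹⁾. For a semialgebraic, or globally subanalytic, family of continuous functions of one variable, there is a number $N$ such that the interval of definition of each member splits into at most $N$ intervals of monotonicity.

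*Proof of Theorem 2.* Let $\varepsilon>0$. No constant below depends on $\varepsilon$ or $\mathbf K$.

We first prove 1). Fix $i$, $j$ and $0<\eta\le U$, and put

$$\delta=\frac{\eta}{4K_j},\qquad \zeta=\frac{\eta^2}{16UK_j}.$$

Let $h^0,\bar x^0$ and $h^1,\bar x^1$ correspond to $b=0$ and to $b=\delta e_j$. In the variable $b_j$, the function $h$ is concave, while $h+K_jb_j^2$ is a maximum of convex functions. Hence, with $u_j$ taken at $b=0$,

$$0\le u_j-\frac{h^1-h^0}{\delta}\le K_j\delta=\frac\eta4 .\tag{7}$$

By Taylor's formula there is a radius $\ell\ge\min\{1,(\zeta/C)^{1/s}\}$ with the following property. On every ball of radius $\ell$ centered in $M$, each $f_k$ admits a polynomial $p_k$ of degree less than $s$ with

$$f_k-\zeta\le p_k\le f_k .$$

Let $c$ run through a segment of $Q$ parallel to $e_i$, and let $S$ be the sum of the lengths of the curves traced by $\bar x^0$ and $\bar x^1$. Divide the segment into at most $1+S/\ell$ parts, on each of which each curve stays in one such ball.

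On one part, for $\iota=0,1$, define $g^\iota$ in the same way as $h^\iota$, but with $p_k$ in place of $f_k$ and with $M$ intersected with the corresponding ball. That ball contains $\bar x^\iota$, and $p_k\le f_k$ on it, so $g^\iota\ge h^\iota$. On the other hand, $g^\iota$ is at most the value of $h$ obtained by increasing all right-hand sides by $\zeta$. By concavity and (2),

$$h^\iota\le g^\iota\le h^\iota+U\zeta .$$

Together with (7), this gives $|u_j-(g^1-g^0)/\delta|\le\eta/2$.

The functions $g^1-g^0$ belong to a single semialgebraic family, whose parameters include $\mathbf K$, $\varepsilon$, the balls and the coefficients of the polynomials. So each part splits into at most $N$ intervals on which $u_j$ is within $\eta/2$ of a monotone function. Such an interval contains at most two of the points in the definition of $\nu(\eta)$. Consequently

$$\nu(\eta)\le2N(1+S/\ell).$$

The matrix $\partial\bar x/\partial c$ is symmetric and positive semidefinite. Hence

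$$\int_Q\Big|\frac{\partial\bar x}{\partial c_i}\Big|\,dc\le\sum_k\int_Q\frac{\partial\bar x_k}{\partial c_k}\,dc\le C .$$

Thus the integral of $S$ over all the parallel segments is bounded, and that of $\nu(\eta)$ is at most $C\big(1+(K_j/\eta^2)^{1/s}\big)$. Also $\nu(\eta)=0$ for $\eta\ge U$. Since $s>2$, Lemma 2 yields

$$E|\nabla_cu_j|\le C\int_0^U\Big(1+(K_j/\eta^2)^{1/s}\Big)\,d\eta\le CK_j^{1/s}.$$

Now (4) and (5), with $p=1$ and $\rho(\kappa)=C\kappa^{1/s-2}$, prove 1).

In case 2), the restrictions of $u_j$ to the segments themselves form a globally subanalytic family. For polynomials the family is semialgebraic, with all coefficients of the problem included among its parameters. Hence $\operatorname{Var}u_j\le NU$ on each segment, and $E|\nabla_cu_j|\le nNU/\sigma$. Applying (4) and (5) completes the proof.

**III.** For an individual objective, less smoothness is needed than in the mean.

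**Theorem 3.** *Let $M$ be a polytope, let (1) hold, and let the convex functions $f_j$ belong to $H_s$, $1\le s\le2$. For almost every $c\in R^n$ there is a constant $C(c)$ such that, for all $\mathbf K>0$ and all solutions of Problem C₁,*

$$|\bar x(\mathbf K)-\tilde x|\le C(c)\,\big(\min_jK_j\big)^{-s/2}.$$

*Proof.* Write $M$ as $\{f_j\le0,\ m<j\le l\}$ with affine $f_j$. Fix a closed ball $B$ containing $M$ in its interior. For $J\subset\{1,\dots,l\}$ put

$$D_J=\{y\in B:\ f_j(y)\le0,\ j\in J\}.$$

By Alexandrov's theorem (see ⁽¹⁶⁾), for almost every $c$ the support functions $h_J$ of all these sets have second-order expansions at $c$. Fix such a $c\ne0$, and let $x_J=\nabla h_J(c)$. Since $h_J$ is Lipschitz, there is $A>0$ such that

$$h_J(c+\xi)\le h_J(c)+(\xi,x_J)+A|\xi|^2\quad\text{for all }\xi .$$

Taking $\xi=(y-x_J)/(2A)$ gives

$$|y-x_J|^2\le4A\,(c,x_J-y)\qquad(y\in D_J).\tag{8}$$

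Put $t=1/\min K_j$ and $x=\bar x(\mathbf K)$. As $M$ is bounded, it suffices to show that every sequence with $t\to0$ has a subsequence on which $|x-\tilde x|=O(t^{s/2})$.

If $s=1$, move $x$ by $O(t)$ toward $\hat x$. By (1) and (2) this gives a feasible point $y$ with $(c,\tilde x-y)=O(t)$. Then (8), with $J=\{1,\dots,l\}$, gives the assertion.

Now let $s=1+\alpha$, $0<\alpha\le1$. For a convex $\varphi\in H_s$ and $p,q\in M$,

$$\varphi(p)-\varphi(q)-(\nabla\varphi(q),p-q)\ge C^{-1}|\nabla\varphi(p)-\nabla\varphi(q)|^{1+1/\alpha}.\tag{9}$$

To see this, regard the left side as a nonnegative function of $p$, with gradient $G$. Take a step of length $(|G|/C_1)^{1/\alpha}$ against $G$, where $C_1$ is a sufficiently large bound for the Hölder constant. The function decreases by at least $\frac{\alpha}{1+\alpha}|G|$ times this length, which proves (9).

The optimality conditions for $x$ give an index set $I\subset\{1,\dots,l\}$ such that

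$$c=\sum_{j\in I}u_j\nabla f_j(x),\qquad u_j>0,\quad 0\le f_j(x)\le Ct\quad(j\in I).$$

The multipliers with $j\le m$ are bounded by (2). The others are bounded if we choose them on linearly independent normals of $M$. Pass to a subsequence on which $I$ is fixed and $u\to u^\infty$. Since $x\to\tilde x$, we have $f_j(\tilde x)=0$ for $j\in I$. Put

$$a_j=\nabla f_j(\tilde x),\qquad \beta_j=f_j(x)-(a_j,x-\tilde x)\ge0,\qquad \varphi=\sum_Iu_jf_j,$$

$$G=\nabla\varphi(x)-\nabla\varphi(\tilde x)=c-\sum_Iu_ja_j .$$

The polyhedron $\{u'\ge0:\sum_Iu_j'a_j=c\}$ contains $u^\infty$. By Hoffman's bound ⁽²⁾, it contains a point $u'$ with $|u'-u|\le C|G|$. In particular, $u'\to u^\infty$. Since $\nabla\varphi(x)=c$ and $\varphi(\tilde x)=0$,

$$\big[\varphi(\tilde x)-\varphi(x)-(\nabla\varphi(x),\tilde x-x)\big]+\sum_Iu_j'\beta_j=\sum_I(u_j'-u_j)f_j(x)\le C|G|\,t .$$

By (9) the bracket is at least $C^{-1}|G|^{1+1/\alpha}$. Hence $|G|=O(t^\alpha)$, and then $\sum_I u_j'\beta_j=O(t^s)$. Using (9) once more, we obtain

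$$\beta_j=O(t^s),\qquad|\nabla f_j(x)-a_j|=O(t^\alpha)\qquad\text{whenever }u_j^\infty>0 .\tag{10}$$

By Carathéodory's theorem, $c=\sum_J\lambda_ja_j$, where $J$ lies in the support of $u^\infty$, all $\lambda_j>0$, and the $a_j$ $(j\in J)$ are linearly independent. Then $\tilde x$ maximizes $(c,\cdot)$ on $D_J$, so $x_J=\tilde x$.

For a constant $P$, let $z$ be the shortest vector satisfying

$$(a_j,z)=-f_j(x)-Pt^s\qquad(j\in J).$$

Once $Pt^\alpha\le1$, we have $|z|\le Ct$. By (10) and Taylor's formula, $f_j(x+z)\le(C-P)t^s$ for $j\in J$, with $C$ independent of $P$. Choose $P\ge C$. Then $y=x+z\in D_J$ for small $t$, and

$$(c,\tilde x-y)=\sum_J\lambda_j(\beta_j+Pt^s)=O(t^s).$$

By (8), $|x-\tilde x|\le|z|+|y-\tilde x|=O(t^{s/2})$. The theorem is proved.

**IV.** It remains to show that the exponents are exact. In this section $n=2$, $M=[-2,2]^2$, all $K_j$ equal $K$, and $c$ is uniformly distributed in $Q=[0,1]\times[1,2]$. Put

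$$z=x_2+x_1^2,\qquad \xi=\frac{c_1}{2c_2}.$$

In each example the feasible set is $\{x\in M:z\le0\}$. Thus $\tilde x=(\xi,-\xi^2)$, and (1) holds at $(0,-1)$.

The single constraint $z\le0$ gives $\bar x-\tilde x=(0,c_2/2K)$ for large $K$. The same is true with a random right-hand side in $[0,1]$. So the order $1/K$ cannot be improved in any of our statements.

**Theorem 4.**

1) *For every $s\ge2$ there are convex $f_1,f_2\in H_s$ such that, along a sequence $K\to\infty$,*
$$E|\bar x(K)-\tilde x|\ge \frac{K^{-(1-1/s)}}{C\log K}.$$

2) *For every $1<s<2$ there is a convex $f_1\in H_s$ such that, for almost every $c\in Q$,*
$$\limsup_{K\to\infty}K^{s/2}|\bar x(K)-\tilde x|>0 .$$

*Proof of 1).* Take a smooth 1-periodic function $\omega\not\equiv0$ that vanishes near the integers and satisfies $0\le\omega\le1/4$, $|\omega''|\le1$. For $k\ge2$ let

$$\ell_k=2^{-2^k},\qquad I_k=[2^{-k-1},2^{-k}].$$

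Define $\psi(r)=-\ell_k^s\,\omega(r/\ell_k)$ on $I_k$, and $\psi=0$ elsewhere. This is a sum of bumps with disjoint supports and uniformly bounded $H_s$-norms. Hence $\psi\in H_s$, and $\psi'$ is 1-Lipschitz. The functions

$$f_1=z,\qquad f_2=z+\psi(x_1)$$

are therefore convex and define the stated feasible set.

Let $K=\ell_k^{-s}$ and $\xi\in I_k$. For $x_1\in I_k$ put

$$u_1=\tfrac12c_2-K\psi(x_1),\qquad u_2=\tfrac12c_2+K\psi(x_1).$$

Both numbers are at least $c_2/4$. Since $\psi'$ vanishes at the endpoints of $I_k$, there is $x_1\in I_k$ with

$$x_1+\frac{u_2\,\psi'(x_1)}{2c_2}=\xi .$$

Choose $x_2$ so that $z=u_1/(2K)$. Then $u_j=2Kf_j(x)$ for $j=1,2$, and $c=u_1\nabla f_1(x)+u_2\nabla f_2(x)$. Thus $x$ solves Problem C₁. Moreover,

$$|\psi'(\xi)|\le|\psi'(x_1)|+|x_1-\xi|\le9\,|x_1-\xi| .$$

The density of $\xi$ is bounded below on $[0,1/4]$. Therefore

$$E|\bar x-\tilde x|\ge C^{-1}\int_{I_k}|\psi'(r)|\,dr\ge C^{-1}2^{-k}\ell_k^{s-1}.$$

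Since $2^k$ is proportional to $\log K$, this proves 1).

*Proof of 2).* Take a smooth convex function $q$ that vanishes on $(-\infty,0]$, with $q''=1$ on $[1,3]$ and $q''=0$ on $[4,\infty)$. Take a smooth $\chi$ supported in $(1,3)$, with $\chi(2)=1$. Put

$$g(p,r)=q(p)+\mu\,\chi(p)\sin r .$$

Choose $\mu>0$ so small that $\mu|\chi'|\le1/2$ and $\nabla^2g+\operatorname{diag}(0,1)$ is positive semidefinite. With $t_k=4^{-k}$ and $\ell_k=t_k^{s/2}$, define

$$\Psi(z,r)=z+\sum_{k\ge1}t_k^s\,g\big(z/t_k,\ r/\ell_k\big),\qquad f_1(x)=\Psi(x_2+x_1^2,\ x_1).$$

The gradient of the $k$-th term is bounded by $Ct_k^{s-1}$ and has Lipschitz constant at most $Ct_k^{s-2}$. For $1<s<2$ and $d>0$,

$$\sum_k\min\big(t_k^{s-1},\ d\,t_k^{s-2}\big)\le Cd^{s-1}.$$

Hence $f_1\in H_s$.

The intervals $(t_k,3t_k)$ are disjoint, so at any point at most one term has a nonzero oscillating part. Every partial sum therefore satisfies $1/2\le\Psi_z\le C$ and $d^2\Psi\ge-(dr)^2$. After substitution, its second differential in $x$ is at least $(2\Psi_z-1)(dx_1)^2\ge0$. Thus $f_1$ is a limit of convex functions. It is convex and has the sign of $z$.

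On the level $z=2t_k$ we have $\Psi_r=\mu\ell_k\cos(x_1/\ell_k)$. By the intermediate value theorem this level contains a point with

$$x_1+\frac{\Psi_r}{2\Psi_z}=\xi .$$

For large $k$ this point lies in $M$. It satisfies $c=2Kf_1\nabla f_1$ with $K=c_2/(2f_1\Psi_z)$, so it solves Problem C₁ for this $K$. The parameter $K$ lies between two positive multiples of $1/t_k$. Furthermore,

$$\ell_k|\cos(\xi/\ell_k)|\le\ell_k|\cos(x_1/\ell_k)|+|x_1-\xi|\le C|x_1-\xi| .$$

Consequently $K^{s/2}|x-\tilde x|\ge C^{-1}|\cos(\xi/\ell_k)|$. By the Riemann–Lebesgue lemma, $\cos^2(\xi/\ell_k)$ cannot tend to zero on a set of positive measure. Together with the uniqueness in Theorem 1, this proves 2).

**Remark.** Assertion 1) with $s=2$ shows that the exponent $1/2$ in Theorem 1 is exact even for constraints with Lipschitz gradients. For these same constraints, Theorem 3 gives the order $1/K$ for almost every individual $c$. The loss in the mean is caused by a single redundant constraint. Letting $s\downarrow1$ in assertion 2) shows that the exponent in Theorem 3 is also exact at $s=1$.

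**V.** In ⁽¹⁾ it was proposed to solve the penalized problem by gradient projection. Theorem 1 gives a bound on the work needed to locate the optimal point by the accelerated form of that method.

Let the assumptions of assertion 3) hold, and let the gradient of $\sum v_j^2$ be $L$-Lipschitz on $M$ for all values of $b$. For an accuracy $\theta$ and a failure probability $\gamma$, set

$$K_j=K=\frac{2m}{\theta}\sqrt{\frac{WU^3}{6\sigma\tau\gamma}},\qquad A=\frac{4W}{\sigma\gamma}.$$

By Chebyshev's inequality, $|\bar x-\tilde x|\le\theta/2$ with probability at least $1-\gamma/2$.

Apply the one-dimensional Hardy–Littlewood maximal inequality to the measure $\partial^2h/\partial c_i^2$, whose mass is at most $w_i$. Outside a set of values of $c_i$ of measure at most $2w_i/A$, it gives

$$h(c+\lambda e_i)\le h(c)+\lambda\bar x_i+\tfrac12A\lambda^2\quad\text{for all }\lambda .$$

With probability at least $1-\gamma/2$ this holds for every $i$. For $y\in M$ the left side is at least $F(y,\mathbf K)+\lambda y_i$. Optimizing in $\lambda$ and summing over $i$, we obtain

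$$|y-\bar x|^2\le2nA\,\big[h-F(y,\mathbf K)\big]\qquad(y\in M).\tag{11}$$

After $k$ steps from a point $y$, Nesterov's method ⁽²⁰⁾ has error in value at most $2KL|y-\bar x|^2/k^2$. By (11), a run of $\lceil(8nAKL)^{1/2}\rceil$ steps halves this error. At the starting point $\hat x$ the error is at most $aU$, and it suffices to reduce it to $\theta^2/(8nA)$.

Hence, with probability at least $1-\gamma$, the restarted method finds a point within $\theta$ of $\tilde x$ in at most

$$\big\lceil(8nAKL)^{1/2}\big\rceil\cdot\big\lceil\log_2(1+8nAaU/\theta^2)\big\rceil$$

steps. This number is of order $\theta^{-1/2}\log(1/\theta)$ and is polynomially bounded in the other displayed parameters. Each step uses one gradient and two projections onto $M$.
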